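# Interactive Relay Assisted Source Coding: A New Outer Bound and the Logarithmic-Loss DSC/Delivery Region for Conditionally Independent Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two terminals exchange lossy descriptions of finite-alphabet sources $X$ and $Y$ through a relay that observes $Z$. Rezagah and Erkip gave non-matching bounds for two orders of communication, *distributed source coding (DSC)/delivery* and *two cascaded rounds*. We prove an outer bound for DSC/delivery that implies both theirs and the cut-set bound. Under logarithmic loss, it yields the entire rate-distortion region in single-letter form when $X$ and $Y$ are conditionally independent given $Z$. For other sources, it determines the logarithmic-loss region to within the conditional Wyner common information on each link into the relay, and exactly when one of these links can carry its source losslessly. For two cascaded rounds, under logarithmic loss and conditional independence, we find the exact trade-off between the first-round rates. We also give sources on which each scheme beats the other by an arbitrarily large margin.

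## I. Introduction

Terminals $A$ and $B$ observe $X^n$ and $Y^n$, and each wants an estimate of the other's sequence. All communication passes through a relay $R$, which observes a correlated sequence $Z^n$. Each terminal has an *uplink* to the relay and a *downlink* from it, and each link is used once.

Rezagah and Erkip [1] introduced this problem with two orders of communication. In DSC/delivery, both uplinks are used before both downlinks. In two cascaded rounds, the messages travel along $A\to R\to B\to R\to A$. They gave inner and outer bounds, examined the cases where both uplinks or both downlinks are large, and asked when the bounds are tight.

We replace their DSC/delivery outer bound by one that charges each downlink for the information it carries about the noise in the relay's observation. Under logarithmic loss, the new bound is tight for every finite source with $X-Z-Y$, at all rates and distortions. The inner and outer bounds of [1] for this scheme can both be loose on this class. For general distortion measures we obtain bounds only.

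The closest one-way problem is the cascade, introduced by Yamamoto [2]. Vasudevan, Tian and Diggavi [3] studied it when the relay's side information is a degraded version of the destination's. Chia, Permuter and Weissman [4] solved the opposite order of degradation, provided that the first encoder also knows the relay's side information. Without that knowledge, and with no side information at the destination, Cuff, Su and El Gamal [5] gave inner and outer bounds. When the destination estimates $X$, our bound implies their outer bound and can be strictly tighter. Related interactive problems with broadcast links are treated in [6], [7].

Our converse combines several known ideas. Conditioning on the past of one source and the future of another is due to Kaspi [8]. Adding a variable that makes the sources conditionally independent follows Wagner and Anantharam [9]. Splitting a rate into a source part and a noise part is standard for the CEO problem [9], [10], and our treatment of logarithmic loss follows Courtade and Weissman [10]. The new step is a single choice of conditioning variable that controls both uplinks and both noise terms while giving the auxiliaries the Markov structure of an inner bound.

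Section II fixes the model. Sections III and IV treat the two schemes. Section V compares the results with earlier bounds and compares the schemes with each other.

## II. Problem Set-Up

### A. System Model

The triples $(X_i,Y_i,Z_i)$ are i.i.d. with law $p(x,y,z)$ on finite alphabets. The message $M_{jk}$ from node $j$ to node $k$ takes at most $2^{nR_{jk}}$ values. In both schemes, $M_{AR}$ is a function of $X^n$, and $M_{RA}$ is a function of $(Z^n,M_{AR},M_{BR})$. The other two messages depend on the scheme.

(a) *DSC/delivery.* $M_{BR}$ is a function of $Y^n$, and $M_{RB}$ is a function of $(Z^n,M_{AR},M_{BR})$.

(b) *Two cascaded rounds.* $M_{RB}$ is a function of $(Z^n,M_{AR})$, and $M_{BR}$ is a function of $(Y^n,M_{RB})$.

Terminal $A$ computes $\hat Y^n$ from $(X^n,M_{RA})$, and $B$ computes $\hat X^n$ from $(Y^n,M_{RB})$. Their distortions are $\frac1n\sum_i Ed_A(Y_i,\hat Y_i)$ and $\frac1n\sum_i Ed_B(X_i,\hat X_i)$.

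Write $\mathbf R=(R_{AR},R_{BR},R_{RA},R_{RB})$. The tuple $(\mathbf R,D_A,D_B)$ is *achievable* if, for every $\epsilon>0$ and all large $n$, some code exceeds none of its entries by more than $\epsilon$. The sets of achievable $\mathbf R$ for the two schemes are $\mathcal R_{DSCD}(D_A,D_B)$ and $\mathcal R_{TCR}(D_A,D_B)$.

Each distortion measure is either an arbitrary bounded measure with a finite reproduction alphabet, or *logarithmic loss*. In the second case, $\hat x$ is a probability distribution on $\mathcal X$ and $d(x,\hat x)=-\log\hat x(x)$. "Under logarithmic loss" means that both terminals use it, with $0\le D_A\le H(Y|X)$ and $0\le D_B\le H(X|Y)$. Larger distortions need no communication.

We use two elementary facts about this loss. First, an estimate of $X$ based on $S$ has expected loss at least $H(X|S)$, with equality for the posterior [10, Lemma 1]. The distortions of a code are therefore at least its equivocations

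$$\Delta_A=\tfrac1nH(Y^n|X^n,M_{RA}),\qquad \Delta_B=\tfrac1nH(X^n|Y^n,M_{RB}).\tag{1}$$

Second, mixing an estimate with the uniform distribution, with weight $\eta$, makes the loss bounded and raises it by at most $-\log(1-\eta)$. Error events of vanishing probability can thus be ignored in achievability proofs.

### B. Notation

Logarithms are to base 2, and $h$ is the binary entropy function. A *test channel* is a collection of finite random variables $(Q,U_1,U_2,V_1,V_2)$ with joint law

$$p(x,y,z)\,p(q)\,p(u_1|x,q)\,p(u_2|y,q)\,p(v_1,v_2|z,u_1,u_2,q).\tag{2}$$

For a test channel, put

$$C=(Q,U_1,U_2),\qquad \rho_j=I(Z;V_j|X,Y,C),\quad j=1,2.$$

A *separator* is a finite random variable $W$, drawn from some $p(w|x,y,z)$, such that $X-(Z,W)-Y$. It is taken to be independent of all other variables given $(X,Y,Z)$. Both $X$ and $Y$ are separators. A constant is a separator exactly when $X-Z-Y$.

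With $R_{X|Y}$ and $R^{WZ}_{X|Y}$ denoting the conditional and Wyner–Ziv rate-distortion functions, the cut-set bound for DSC/delivery [1, Remark 1] is

$$\begin{aligned}R_{AR}&\ge R^{WZ}_{X|YZ}(D_B),& R_{RB}&\ge R_{X|Y}(D_B),\\ R_{BR}&\ge R^{WZ}_{Y|XZ}(D_A),& R_{RA}&\ge R_{Y|X}(D_A).\end{aligned}\tag{3}$$

Under logarithmic loss, the first line reads $R_{AR}\ge[H(X|Y,Z)-D_B]^+$ and $R_{RB}\ge H(X|Y)-D_B$.

## III. DSC/Delivery

### A. Outer Bound

**Theorem 1.** *Fix any finite source and any separator $W$. Every tuple achievable by DSC/delivery lies in the closure of the set of $(\mathbf R,D_A,D_B)$ satisfying*

$$\begin{aligned}R_{AR}&\ge I(X;U_1|Z,W,Q),& R_{RB}&\ge I(X;\hat X|Y)+\rho_1,& D_B&\ge Ed_B(X,\hat X),\\ R_{BR}&\ge I(Y;U_2|Z,W,Q),& R_{RA}&\ge I(Y;\hat Y|X)+\rho_2,& D_A&\ge Ed_A(Y,\hat Y)\end{aligned}$$

*for some test channel and finite-valued estimates drawn from kernels $p(\hat x|y,u_2,v_1,q)$ and $p(\hat y|x,u_1,v_2,q)$.*

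*Proof.* Take a code with rates $\mathbf R$, and generate $W^n$ from the sources letter by letter. Define

$$T_i=(X^{i-1},Y^{i-1},Z_{i+1}^n,W_{i+1}^n),\qquad \alpha_i=X_{i+1}^n,\qquad \beta_i=Y_{i+1}^n,$$

and set $(U_1,U_2,V_1,V_2)=(M_{AR},M_{BR},M_{RB},M_{RA})$.

*Joint law.* The letter $(X_i,Y_i,Z_i,W_i)$ is independent of $T_i$. Given $T_i$, the four blocks

$$(X_i,Y_i,Z_i,W_i),\qquad \alpha_i,\qquad \beta_i,\qquad Z^{i-1}$$

are mutually independent. This holds because different times are independent, and $\alpha_i$ and $\beta_i$ are independent given $(Z_{i+1}^n,W_{i+1}^n)$.

Now $U_1$ is a function of $(T_i,X_i,\alpha_i)$, $U_2$ is a function of $(T_i,Y_i,\beta_i)$, and $(V_1,V_2)$ is a function of $(T_i,Z_i,Z^{i-1},U_1,U_2)$. After averaging over $Z^{i-1}$, the joint law at time $i$ is

$$p(t)\,p(x,y,z,w)\,p(\alpha,u_1|x,t)\,p(\beta,u_2|y,t)\,p(v_1,v_2|z,u_1,u_2,t).\tag{4}$$

In particular, given all the other variables in (4), $\beta_i$ has law $p(\beta|y,u_2,t)$. Since $\hat X_i$ is a function of $(T_i,Y_i,\beta_i,V_1)$, it is drawn from a kernel $p(\hat x|y,u_2,v_1,t)$. The same argument applies to $\hat Y_i$.

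Let $J$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Put $Q=(J,T_J)$, and write $X,Y,Z,W,\hat X,\hat Y$ for the letters at time $J$. These variables have the law required by the theorem, and their expected distortions are those of the code.

*Uplinks.* We have

$$\begin{aligned}nR_{AR}&\ge I(X^n;U_1|Z^n,W^n)\\
&=\sum_i\big[H(X_i|Z_i,W_i)-H(X_i|U_1,X^{i-1},Z^n,W^n)\big]\\
&=\sum_i\big[H(X_i|Z_i,W_i)-H(X_i|U_1,X^{i-1},Y^{i-1},Z^n,W^n)\big]\\
&\ge\sum_i\big[H(X_i|Z_i,W_i)-H(X_i|U_1,T_i,Z_i,W_i)\big]\\
&=nI(X;U_1|Z,W,Q).\end{aligned}\tag{5}$$

The third line uses $(X^n,U_1)-(Z^n,W^n)-Y^n$. The bound on $R_{BR}$ is symmetric, with the same $T_i$.

*Downlinks.* The chain rule gives

$$nR_{RB}\ge H(V_1|Y^n)=I(X^n;V_1|Y^n)+I(Z^n;V_1|X^n,Y^n).\tag{6}$$

Because $\hat X_i$ is a function of $(Y^n,V_1)$, the first term is at least $\sum_iI(X_i;\hat X_i|Y_i)\ge nI(X;\hat X|Y)$. We expand the second term backwards in time:

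$$\begin{aligned}I(Z^n;V_1|X^n,Y^n)
&=\sum_i\big[H(Z_i|X_i,Y_i)-H(Z_i|V_1,X^n,Y^n,Z_{i+1}^n)\big]\\
&=\sum_i\big[H(Z_i|X_i,Y_i)-H(Z_i|V_1,U_1,U_2,X^n,Y^n,Z_{i+1}^n,W_{i+1}^n)\big]\\
&\ge\sum_i\big[H(Z_i|X_i,Y_i)-H(Z_i|V_1,U_1,U_2,X_i,Y_i,T_i)\big]\\
&=nI(Z;C,V_1|X,Y)=n\rho_1.\end{aligned}\tag{7}$$

The second line holds because $(U_1,U_2)$ is a function of $(X^n,Y^n)$, and $W_{i+1}^n$ is generated from $(X_{i+1}^n,Y_{i+1}^n,Z_{i+1}^n)$ with independent randomness. The last equality uses $C-(X,Y)-Z$. The bound on $R_{RA}$ is symmetric.

Every code thus lies in the stated set, so every achievable tuple lies in its closure. ∎

**Remark 1.** Theorem 1 implies (3). For the downlinks, drop $\rho_1$ and $\rho_2$. For $R_{AR}$, take $W=Y$ and $U=(Q,U_1)$. Then $U-X-(Y,Z)$ and $X-(U,Y,Z)-\hat X$, so $I(X;U|Y,Z)\ge R^{WZ}_{X|YZ}(D_B)$. For $R_{BR}$, take $W=X$.

When $Y$ is constant, $\rho_1=I(Z;C,V_1,\hat X|X)\ge I(Z;\hat X|X)$. Theorem 1 then implies the cascade outer bound of [5, Theorem 4.1]:

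$$R_{AR}\ge I(X;U|Z),\qquad R_{RB}\ge I(X,Z;\hat X)\tag{8}$$

for some $p(u|x)p(\hat x|z,u)$ meeting the distortion constraint.

**Remark 2.** The outer bound of [1, Theorem 1] requires

$$\begin{aligned}R_{AR}&\ge I(X;U_1|Y,Z),&R_{RB}&\ge I(X;V_1|Y,U_2),\\ R_{BR}&\ge I(Y;U_2|X,Z),&R_{RA}&\ge I(Y;V_2|X,U_1).\end{aligned}$$

Its auxiliaries satisfy $U_1-X-(Y,Z)$, $U_2-Y-(X,Z)$ and $(V_1,V_2)-(Z,U_1,U_2)-(X,Y)$, and its estimates are $\hat X(Y,U_2,V_1)$ and $\hat Y(X,U_1,V_2)$.

That bound is equivalent to the two downlink constraints in (3). It implies them, since $I(X;V_1|Y,U_2)=I(X;U_2,V_1|Y)\ge I(X;\hat X|Y)$. For the converse, identify $\mathcal X$ and $\mathcal Y$ with cyclic groups, take independent uniform keys $K_1,K_2$, and put

$$U_1=(X+K_1,\,K_2),\qquad U_2=(K_1,\,Y+K_2).$$

Draw $V_1,V_2$ from $(X,Y)$ through optimal conditional rate-distortion channels, independently of the keys. Each $U_j$ alone is independent of $(X,Y,Z,V_1,V_2)$, while $(U_1,U_2)$ determines $(X,Y)$. All three chains hold, both uplink terms vanish, and the downlink terms equal those of (3).

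Hence, contrary to [1, Remark 1], that bound does not constrain the uplinks. Theorem 1 implies it, and the factorization (2) excludes such shared keys.

### B. Inner Bound

The relay decodes each terminal's codeword and re-bins its index for the other terminal. This operation appears in [4], [5] and in the two-cascaded-rounds code of [1]. The relay then adds a description of $Z^n$ adapted to both codewords.

**Theorem 2.** *For any finite source, $\mathbf R\in\mathcal R_{DSCD}(D_A,D_B)$ if*

$$\begin{aligned}R_{AR}&\ge I(X;U_1|Z,Q),&R_{RB}&\ge I(X;C,V_1|Y)+\rho_1,\\ R_{BR}&\ge I(Y;U_2|Z,Q),&R_{RA}&\ge I(Y;C,V_2|X)+\rho_2\end{aligned}$$

*for some test channel and functions $\hat X(Y,C,V_1)$ and $\hat Y(X,C,V_2)$ that meet the distortion constraints.*

*Proof.* We use the covering, joint typicality and Markov lemmas of [11, Lemma 3.3, Section 2.5, Lemma 12.1]. Fix $\delta>0$, sufficiently small typicality tolerances, and a typical sequence $q^n$ known to all nodes.

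Draw $2^{n(I(X;U_1|Q)+\delta)}$ words from $\prod_ip(u_{1i}|q_i)$ and $2^{n(I(Y;U_2|Q)+\delta)}$ words from $\prod_ip(u_{2i}|q_i)$. Each pair of indices determines a sequence $c^n$. For each pair and each $j=1,2$, draw $2^{n(I(Z;V_j|C)+\delta)}$ words from $\prod_ip(v_{ji}|c_i)$.

Terminal $A$ chooses a word $U_1^n$ uniformly among those typical with $(X^n,q^n)$, and $B$ chooses $U_2^n$ likewise. Once the relay has both indices, it chooses each $V_j^n$ uniformly among the words of the corresponding codebook that are typical with $(Z^n,C^n)$.

By the covering lemma, these choices succeed with probability tending to one. Given its encoder's input and success, each chosen word follows the product law restricted to the conditionally typical set, independently of the sources and of earlier choices. The Markov lemma therefore applies in turn to

$$U_1-(X,Q)-(Y,Z),\qquad U_2-(Y,Q)-(X,Z,U_1),\qquad V_j-(Z,C)-(X,Y).$$

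It shows that $(X^n,Y^n,Z^n,C^n,V_j^n)$ is typical with probability tending to one, for $j=1,2$.

Each index is transmitted by an independent random binning. The receiver looks for the unique word in the bin that is typical with its side information. Each codebook is independent of that side information given $q^n$, or given $C^n$ in the case of $V_j$. By the joint typicality lemma and a union bound, the following rates, each increased by $3\delta$, suffice.

| Index | Link | Rate |
|---|---|---|
| $U_1$ | $A\to R$ | $I(X;U_1\mid Q)-I(Z;U_1\mid Q)=I(X;U_1\mid Z,Q)$ |
| $U_1$ | $R\to B$ | $I(X;U_1\mid Q)-I(Y;U_1\mid Q)=I(X;U_1\mid Y,Q)$ |
| $V_1$ | $R\to B$ | $I(Z;V_1\mid C)-I(Y;V_1\mid C)=I(Z;V_1\mid Y,C)$ |

In the last row, $B$ knows the codebook because it chose $U_2^n$ and has decoded the index of $U_1^n$. By (2),

$$I(X;U_1|Y,Q)=I(X;C|Y),\qquad I(Z;V_1|Y,C)=I(X,Z;V_1|Y,C)=I(X;V_1|Y,C)+\rho_1.$$

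These add to the stated $R_{RB}$. The other direction is symmetric. Applying the estimators letter by letter meets the distortion constraints asymptotically. Finally, fix a realization of all the randomness in the code with small error probability, and let $\delta\to0$. ∎

### C. The Region under Logarithmic Loss

Let $\mathcal L(D_A,D_B)$ be the set of $\mathbf R$ for which some test channel satisfies

$$R_{AR}\ge I(X;U_1|Z,Q),\qquad R_{BR}\ge I(Y;U_2|Z,Q),\tag{9}$$

$$R_{RB}\ge H(X|Y)-D_B+\rho_1,\qquad R_{RA}\ge H(Y|X)-D_A+\rho_2,\tag{10}$$

$$D_B\ge H(X|Y,C,V_1),\qquad D_A\ge H(Y|X,C,V_2).\tag{11}$$

**Theorem 3.** *Consider a finite source under logarithmic loss.*

*(a) If $X-Z-Y$, then $\mathcal R_{DSCD}(D_A,D_B)=\mathcal L(D_A,D_B)$.*

*(b) In general, $\mathcal L(D_A,D_B)\subseteq\mathcal R_{DSCD}(D_A,D_B)$. Conversely, for every separator $W$ and every $\mathbf R\in\mathcal R_{DSCD}(D_A,D_B)$,*

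$$\mathbf R+\big(I(X;W|Z),\,I(Y;W|Z),\,0,\,0\big)\in\mathcal L(D_A,D_B).$$

*In the definition of $\mathcal L$, it suffices to take $|\mathcal Q|\le7$, $|\mathcal U_1|\le|\mathcal X|+5$, $|\mathcal U_2|\le|\mathcal Y|+5$ and $|\mathcal V_1|,|\mathcal V_2|\le|\mathcal Z|+2$.*

For a suitable $W$, both gaps in (b) are at most $\min_WI(X,Y;W|Z)$, the conditional form of Wyner's common information [12].

*Proof.* Part (a) is part (b) with $W$ constant.

*Cardinalities.* Conditions (9)–(11) involve six functionals of the test channel. We use the fact that a nonnegative solution of $k$ linear equations can be replaced by one with at most $k$ nonzero entries. Reweighting $p(q)$ while preserving the six functionals and the total mass gives $|\mathcal Q|\le7$.

For each $q$, reweight $p(u_1|q)$, holding $p(x|u_1,q)$ and all other kernels fixed. Preserve $p(x)$, $H(X|Z,U_1,Q=q)$, and the contributions of $q$ to $\rho_1$, $\rho_2$ and the two entropies in (11). These are $|\mathcal X|+5$ linear equations, and $I(Y;U_2|Z,Q)$ is unaffected. Treat $U_2$ in the same way.

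For each $c$, reweight $p(v_1|c)$, holding $p(z|v_1,c)$ fixed. Preserve $p(z|c)$, $H(Z|X,Y,V_1,C=c)$ and $H(X|Y,V_1,C=c)$, which gives $|\mathcal Z|+2$ equations. No functional involves both $V_1$ and $V_2$, so $V_2$ can be treated separately.

By compactness, the set of $(\mathbf R,D_A,D_B)$ satisfying (9)–(11) for some test channel is closed.

*Achievability.* Take a test channel satisfying (9)–(11), and let $D'=H(X|Y,C,V_1)$. With posterior estimates, Theorem 2 achieves distortion $D'$ at $B$, using the uplink rates (9) and the downlink rate $H(X|Y)-D'+\rho_1$.

Choose $\theta\in[0,1]$ with $\theta D'+(1-\theta)H(X|Y)=D_B$. Repeat the code over many blocks, and let the relay send $M_{RB}$ in only a fraction $\theta$ of them. In the other blocks, $B$ outputs $p(\cdot|Y_i)$. The distortion is then $D_B$, and the downlink rate is

$$\theta\big(H(X|Y)-D'+\rho_1\big)\le H(X|Y)-D_B+\rho_1.$$

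No other message depends on $M_{RB}$, and neither does the estimate at $A$. The same step can therefore be applied independently to $M_{RA}$.

*Converse.* Take a code with rates $\mathbf R$ and equivocations (1), and form the test channel in the proof of Theorem 1. By (6) and (7),

$$R_{RB}\ge H(X|Y)-\Delta_B+\rho_1.\tag{12}$$

Also,

$$\begin{aligned}n\Delta_B&=\sum_iH(X_i|X^{i-1},Y^n,V_1)\ge\sum_iH(X_i|T_i,Y_i,\beta_i,U_1,U_2,V_1)\\&=\sum_iH(X_i|T_i,Y_i,U_1,U_2,V_1)=nH(X|Y,C,V_1),\end{aligned}\tag{13}$$

where $\beta_i$ can be removed by (4). Finally, $U_1-(X,Q)-(Z,W)$ and (5) give

$$I(X;U_1|Z,Q)=I(W;U_1|Z,Q)+I(X;U_1|Z,W,Q)\le I(X;W|Z)+R_{AR}.\tag{14}$$

Inequalities (12) and (13) remain true when $\Delta_B$ is replaced by any larger number, in particular by the distortion of the code. The symmetric inequalities hold for the same test channel. Passing to the limit in the closed set above completes the proof. ∎

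The evaluation in [1, Section V-A] assumes that both uplinks are large. Under logarithmic loss, one large uplink is enough, with no Markov assumption.

**Corollary 1.** *Consider any finite source under logarithmic loss, and let $R_{BR}\ge H(Y|Z)$. Then $\mathbf R\in\mathcal R_{DSCD}(D_A,D_B)$ if and only if $R_{RA}\ge H(Y|X)-D_A$ and, for some $p(u|x)p(v|y,z,u)$,*

$$R_{AR}\ge I(X;U|Y,Z),\quad R_{RB}\ge H(X|Y)-D_B+I(Z;V|X,Y,U),\quad D_B\ge H(X|Y,U,V).$$

*The symmetric statement holds when $R_{AR}\ge H(X|Z)$.*

*Proof.* Give the relay $Z'=(Y,Z)$. This can only enlarge the region, and $X-Z'-Y$ holds. Theorem 3(a), with $U=(Q,U_1)$ and $V=(U_2,V_1)$, proves necessity.

For sufficiency, take $Q$ and $U_2$ constant and $(U_1,V_1,V_2)=(U,V,Y)$. The resulting code for $Z'$ does not use the link from $B$ to $R$. That link can instead deliver $Y^n$ to the relay by Slepian–Wolf coding. ∎

## IV. Two Cascaded Rounds

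Let $\mathcal F(D_B)$ be the set of pairs $(R_{AR},R_{RB})$ such that, for some $p(u|x)p(v|z,u)$,

$$R_{AR}\ge I(X;U|Z),\quad R_{RB}\ge H(X|Y)-D_B+I(Z;V|X,Y,U),\quad D_B\ge H(X|Y,U,V).$$

By the cardinality argument of Theorem 3, these conditions define a closed set of triples $(R_{AR},R_{RB},D_B)$.

### A. Outer Bound

**Theorem 4.** *For any finite source under logarithmic loss, every $\mathbf R\in\mathcal R_{TCR}(D_A,D_B)$ satisfies*

$$\big(R_{AR}+I(X;Y|Z),\,R_{RB}\big)\in\mathcal F(D_B),\qquad R_{RA}\ge H(Y|X)-D_A.$$

*Proof.* The first round, taken alone, is a DSC/delivery code with constant $M_{BR}$ and $M_{RA}$. Apply (12)–(14) to it with $W=Y$. The variable $U_2$ is constant, so $U=(Q,U_1)$ and $V=V_1$ have the required form. The second claim follows from $nR_{RA}\ge I(Y^n;M_{RA}|X^n)=n(H(Y|X)-\Delta_A)$. ∎

### B. Inner Bound

**Theorem 5.** *For any finite source under logarithmic loss, $\mathbf R\in\mathcal R_{TCR}(D_A,D_B)$ if*

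$$(R_{AR},R_{RB})\in\mathcal F(D_B),\qquad R_{RA}\ge H(Y|X)-D_A,\qquad R_{BR}\ge H(Y|Z).$$

*Proof.* For the first round, use the $A$-to-$B$ part of the code in Theorem 3, with $Q$ and $U_2$ constant. It needs no message from $B$. In the second round, $B$ conveys $Y^n$ to the relay by Slepian–Wolf coding. The relay conveys a fraction $\theta$ of $Y^n$ to $A$ in the same way, where $(1-\theta)H(Y|X)=D_A$. On the remaining letters, $A$ outputs $p(\cdot|X_i)$. ∎

When $X-Z-Y$, Theorems 4 and 5 determine the part of the logarithmic-loss region with $R_{BR}\ge H(Y|Z)$. They also show that the projection of the whole region onto $(R_{AR},R_{RB})$ is exactly $\mathcal F(D_B)$.

## V. Discussion

Throughout this section, the distortion is logarithmic loss.

### A. Comparison with Earlier Bounds

The cut-set bound, and hence the outer bound of [1, Theorem 1], is loose for generic sources with $X-Z-Y$.

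**Proposition 1.** *Suppose that $X-Z-Y$, that $p(x,y,z)>0$ everywhere, and that the laws $p(z|x)$ are distinct for distinct $x$. Let $0<D_B<H(X|Y)$. Then every $\mathbf R\in\mathcal R_{DSCD}(D_A,D_B)$ with $R_{RB}=H(X|Y)-D_B$ has $R_{AR}>[H(X|Z)-D_B]^+$.*

*Proof.* Theorem 3 gives a test channel with $\rho_1=0$. By full support, $p(v_1|z,c)$ does not depend on $z$. With $U=(Q,U_1)$, we obtain $H(X|Y,U)\le D_B$ and $I(X;U|Z)\le R_{AR}$.

Suppose the claim fails. If $D_B\ge H(X|Z)$, then $I(X;U|Z)=0$. Full support makes $U$ independent of the sources, which contradicts $H(X|Y,U)\le D_B$.

If $D_B<H(X|Z)$, then

$$H(X|Z,U)\ge D_B\ge H(X|Y,U)\ge H(X|Y,Z,U)=H(X|Z,U).$$

Thus $I(X;Z|Y,U)=0$ and $H(X|Y,U)>0$. Some $(y,u)$ is therefore compatible with two values $x\ne x'$, and $p(z|x,y)=p(z|x',y)$ for all $z$. Since $p(z|x,y)$ is proportional to $p(z|x)p(y|z)$, this forces $p(z|x)=p(z|x')$ for all $z$, a contradiction. ∎

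For a numerical comparison, let $Y$ be constant and $X$ a uniform bit. Let $Z$ and $U^*$ be the outputs of independent binary symmetric channels with input $X$ and crossover probability $1/4$. Put

$$R^*=I(X;U^*|Z)=h(3/8)-h(1/4)\approx0.143.$$

*The outer bound of [5] is loose.* Take $R_{AR}=R^*$ and $D_B=H(X|Z,U^*)=H(X|Z)-R^*$. The posterior of $X$ given $(Z,U^*)$ depends only on the integer sum $Z+U^*$. Hence (8) allows

$$R_{RB}=I(X,Z;Z+U^*)=h(3/8)+\tfrac58-h(1/4)\approx0.768.$$

Theorem 3 requires $R_{RB}\ge1$. Indeed, (9) and (11) give

$$H(X|Z,C)\ge D_B\ge H(X|C,V_1)\ge H(X|Z,C,V_1)=H(X|Z,C),$$

so $I(X;Z|C,V_1)=0$. If $C=c$ does not determine $X$, the two values of $Z$ give different posteriors of $X$, so $V_1$ must determine $Z$. For such $c$,

$$I(Z;V_1|X,C=c)=h(1/4)=H(X\oplus Z|C=c)\ge H(X|Z,C=c).$$

For all other $c$, the last entropy is zero. Thus $\rho_1\ge D_B$, and (10) gives $R_{RB}\ge1$.

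*The inner bound of [1, Theorem 2] is loose.* Take $D_B=h(1/4)$ and $R_{RB}=1-D_B$. Theorem 3 with $U_1=U^*$ achieves $R_{AR}=R^*$. After $U_2$ is absorbed into $Q$, the bound in [1] requires $R_{AR}\ge I(X;U_1|Z,Q)$, $H(X|V_1)\le D_B$, and

$$1-D_B\ge I(U_1,Z;V_1|Q)=I(X;V_1|Q)+I(U_1,Z;V_1|X,Q).$$

Since $I(X;V_1|Q)\ge1-D_B$, the last term is zero. For each $q$, it follows that either $U_1$ determines $X$ or $V_1$ is independent of $X$. The first alternative must have probability at least $1-D_B$. That bound therefore needs $R_{AR}\ge(1-D_B)h(1/4)\approx0.153>R^*$.

### B. Comparison of the Two Schemes

It was argued in [1], from two extreme regimes, that neither scheme dominates the other. Our converses show that both inclusions can fail for the same source and distortions, by any margin.

**Theorem 6.** *For every $G>0$, there are a finite source with $X-Z-Y$ and a logarithmic-loss distortion pair with the following property. Each of $\mathcal R_{DSCD}$ and $\mathcal R_{TCR}$ contains a vector $\mathbf R$ such that $\mathbf R+(G,G,G,G)$ is not in the other.*

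*Proof.* Let $S_0,S_1,S_2$ be uniform bits and let $K,L$ be uniform on $\mathbb Z_3$, all independent. Define

$$Z=(S_0,S_1,S_2),\qquad X=(K,S_{K+1},S_{K+2}),\qquad Y=(L,\,S_{L+1}\oplus S_{L+2}).$$

Then $X-Z-Y$, and

$$H(X|Y)=\log3+\tfrac53,\qquad H(Y|X)=\log3+\tfrac23,\qquad H(Y|Z)=\log3.$$

Take $D_A=\frac23$ and $D_B=\log3+\frac23$. We will use the following property:

$(\ast)$ When $K=L=k$, flipping $S_k$ changes neither $X$ nor $Y$.

*Case 1: DSC/delivery is better.* Consider $\mathbf R=(0,\log3,\log3,1)$. Take $U_2=Y$ and $V_1=S_{L+1}$, with $Q,U_1,V_2$ constant. The source $X$ contains at least one of $S_{L+1}$ and $S_{L+2}$, so $V_1$ is a function of $(X,Y)$. It is also a uniform bit independent of $Y$. Hence $\rho_1=\rho_2=0$ and $H(X|Y,V_1)=D_B$. By Theorem 3, $\mathbf R\in\mathcal R_{DSCD}$.

If $(0,1)$ were in $\mathcal F(D_B)$, we would have $I(X;U|Z)=0$ and $I(Z;V|X,Y,U)=0$. By $(\ast)$, the first equality makes $p(u|z)$ invariant under flipping any bit of $z$, so $U$ is independent of the sources. The second equality then makes $p(v|z,u)$ invariant in the same way. Thus $H(X|Y,U,V)=H(X|Y)>D_B$, a contradiction. By Theorem 4, $\mathbf R\notin\mathcal R_{TCR}$.

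*Case 2: two cascaded rounds is better.* Consider $\mathbf R=(\log3,\,\log3-\frac23,\,\log3,\,\log3)$. In the first round, $K$ is passed to $B$, whose distortion is $H(X|Y,K)=\frac53\le D_B$. Next, $B$ sends $F=\mathbf 1\{L\ne K\}$, at rate $h(1/3)=\log3-\frac23$. The relay sends $(F,FS_K)$ to $A$, at rate $h(1/3)+\frac23=\log3$.

If $F=0$, terminal $A$ knows $Y$. If $F=1$, it knows $Z$, and $L$ is uniform on two values. Its distortion is therefore $\frac23$, and $\mathbf R\in\mathcal R_{TCR}$.

Suppose $\mathbf R\in\mathcal L(D_A,D_B)$. Then (10) gives $\rho_2=0$. By (9), (11) and $X-Z-Y$,

$$\tfrac23\le H(Y|Z,U_2,Q)=H(Y|X,Z,C,V_2)\le H(Y|X,C,V_2)\le\tfrac23.$$

Consequently,

$$H(Y|Z,U_2,Q)>0,\qquad I(Y;Z|X,C,V_2)=0.\tag{15}$$

By the first relation, some $(z,u_2,q)$ is compatible with two values $y,y'$ of $Y$. Their first coordinates, $k$ and $l$, are different. Let $x$ be the value of $X$ when $Z=z$ and $K=k$, and let $z'$ be $z$ with bit $k$ flipped. Choose $u_1$ with $p(u_1|x,q)>0$, put $c=(q,u_1,u_2)$, and choose $v_2$ with $p(v_2|z,c)>0$.

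By $(\ast)$, both $(x,y,z,c)$ and $(x,y,z',c)$ have positive probability. Since $\rho_2=0$, we get $p(v_2|z',c)=p(v_2|z,c)>0$. So $(x,y,z',c,v_2)$ and $(x,y',z,c,v_2)$ both have positive probability.

The conditional independence in (15) now makes the event $\{Y=y',Z=z'\}$ possible. However, the parity in $y'$ involves bit $k$ and agrees with $z$, so it disagrees with $z'$. This contradiction shows that $\mathbf R\notin\mathcal L(D_A,D_B)=\mathcal R_{DSCD}$.

*Enlarging the gaps.* The sets $\mathcal F$ and $\mathcal L$ are closed. There is thus a $\delta>0$ such that both exclusions persist when $\delta$ is added to every rate.

Treat $m$ independent copies of the source as one source, with distortion pair $(mD_A,mD_B)$. In each case, the better scheme achieves $m\mathbf R$ by using product estimates. A length-$n$ code for this source gives length-$nm$ encoders for the original source, with rates and equivocations divided by $m$. The converses of Theorems 3 and 4 use the distortions only as upper bounds on the equivocations (1). The other scheme therefore cannot achieve $m\mathbf R+m\delta(1,1,1,1)$. Taking $m\ge G/\delta$ completes the proof. ∎

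## VI. Conclusion

We have proved an outer bound for DSC/delivery that couples the uplink and downlink rates. Under logarithmic loss, it gives the full region for finite sources with $X-Z-Y$. For other finite sources, it gives the logarithmic-loss region up to an explicit uplink gap, and exactly when one uplink is large.

We have not determined the exact DSC/delivery region for general sources or general distortion measures, nor the full region for two cascaded rounds. In the latter scheme, the message from $B$ may depend on a description of $Z^n$ that $A$ has not seen, and our converse does not capture the cost of forwarding such a message.

## References

[1] F. E. Rezagah and E. Erkip, "Interactive relay assisted source coding," arXiv:1310.2296, 2013.

[2] H. Yamamoto, "Source coding theory for cascade and branching communication systems," *IEEE Trans. Inf. Theory*, vol. 27, no. 3, 1981.

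[3] D. Vasudevan, C. Tian, and S. N. Diggavi, "Lossy source coding for a cascade communication system with side-informations," in *Proc. Allerton Conf.*, 2006.

[4] Y.-K. Chia, H. H. Permuter, and T. Weissman, "Cascade, triangular, and two-way source coding with degraded side information at the second user," *IEEE Trans. Inf. Theory*, vol. 58, no. 1, 2012.

[5] P. Cuff, H.-I. Su, and A. El Gamal, "Cascade multiterminal source coding," in *Proc. IEEE ISIT*, 2009, arXiv:0905.1883.

[6] H.-I. Su and A. El Gamal, "Two-way source coding through a relay," in *Proc. IEEE ISIT*, 2010.

[7] L. Rey Vega, P. Piantanida, and A. O. Hero III, "The three-terminal interactive lossy source coding problem," arXiv:1502.01359, 2015.

[8] A. H. Kaspi, "Two-way source coding with a fidelity criterion," *IEEE Trans. Inf. Theory*, vol. 31, no. 6, 1985.

[9] A. B. Wagner and V. Anantharam, "An infeasibility result for the multiterminal source-coding problem," arXiv:cs/0511103, 2005.

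[10] T. A. Courtade and T. Weissman, "Multiterminal source coding under logarithmic loss," *IEEE Trans. Inf. Theory*, vol. 60, no. 1, 2014, arXiv:1110.3069.

[11] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[12] A. D. Wyner, "The common information of two dependent random variables," *IEEE Trans. Inf. Theory*, vol. 21, no. 2, 1975.
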